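# A Short Proof of the Unimodal Interference Bound in Robust Relay Beamforming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a real random channel that is α-unimodal about the origin and has known first and second moments. Gong, Wu, So, and Huang bounded the probability that the interference through such a channel reaches a threshold by the value of a finite-dimensional program. Their proof relies on the representation of unimodal distributions as mixtures of radial ones. We give a short, self-contained proof for every α > 0. Cutting off the peak of the density at the interference threshold leaves two unimodal pieces. The lower piece gives a feasible point whose objective value is exactly the violation probability. No representation theorem, duality, or approximation is needed. A separate short argument covers distributions without a density. We omit a sign restriction misprinted in the original program, and show that the bound is false if it is kept.

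**Keywords:** Relay beamforming; α-unimodality; Gauss inequality; moment problems

## 1. INTRODUCTION

Relays that share spectrum with a cellular system must limit their interference at the cellular user, although they know the channel to that user only statistically. The interference is a positive semidefinite quadratic form in the channel vector. A robust design therefore needs a bound on the probability that a partly known random vector leaves an ellipsoid.

Earlier bounds can be grouped by the information they use. *Chebyshev bounds* use the mean and the second-moment matrix, and Vandenberghe, Boyd, and Comanor [12] compute them by semidefinite programming. *Scalar Gauss bounds* use unimodality and a single second moment about the mode [3, 9]. Bedin [1] recently proved the sharp bound of this type for star-unimodal vectors without Choquet theory. *Generalized Gauss bounds* use unimodality together with all first and second moments. Van Parys, Goulart, and Kuhn [11] obtained them for polytopes, and Stellato [10] for ellipsoids centered at a common mean and mode.

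The main theorem of Gong, Wu, So, and Huang [4, Proposition 1] belongs to the third group. It treats an ellipsoid centered at the mode and allows an arbitrary mean. Its proof follows [11] in writing the channel distribution as a mixture of radial distributions and then working with the mixing measure. The existence of that measure is a Khinchine-type theorem due to Olshen and Savage [8]. We know of no earlier proof of the bound that avoids this theorem.

This paper contributes the following:

- *A direct proof:* We split the density into a flattened base and a peak. One differentiation shows that each piece has a positive semidefinite rescaled moment matrix, and these are the two matrix constraints of the program. One elementary integral gives the remaining constraint. Section 3.1 contains the entire proof.

- *Complements:* We treat distributions without a density and give a semidefinite form for integer α ≥ 1. We also show that, for feasible moments, the bound is attained once such distributions are admitted. This implies its monotonicity in α.

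Several ingredients have precedents. Comparing a monotone density with a flat one is a classical route to Gauss's inequality (see [9] for elementary proofs). Our estimate (6) and its integration parallel Bedin's majorant of the radial distribution function [1]. The statement of Lemma 1 is a known consequence of the mixture representation [11], and in one dimension it goes back to Johnson and Rogers [6]. The step we add is to prove that lemma directly and apply it to *both* pieces of the cut density, which retains the mean and the full second-moment matrix.

Section 2 fixes the model, and Section 3 gives the proofs. Section 4 makes comparisons with earlier work, and Section 5 concludes.

## 2. SYSTEM MODEL

### 2.1 Interference Constraint

Let $z\in\mathbb R^N$ be the channel from $N$ relays to the cellular user. A fixed beamformer produces the interference $z^T\Lambda z$, and a violation occurs when this reaches a threshold $\bar\phi>0$. The matrix $\Lambda$ is diagonal in [4], but we allow any $\Lambda\succeq0$. Put

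$$r(z)=\big(z^T\Lambda z/\bar\phi\big)^{1/2}.$$

Then $r(tz)=t\,r(z)$ for $t>0$, and the violation event is $\{r\ge1\}$.

### 2.2 Channel Uncertainty Model

Fix a real number $\alpha>0$.

**Definition 1.** *The profile of a Borel function $f:\mathbb R^N\to[0,\infty)$ along $x\ne0$ is the function $t\mapsto t^{N-\alpha}f(tx)$ on $(0,\infty)$. We call $f$ α-unimodal if all its profiles are non-increasing.*

It suffices to check one point $x$ on each ray from the origin. This is the condition of [4, Definition 1], except that we require neither continuity nor total mass one.

Let $\mathcal P^\alpha$ be the set of distributions that have an α-unimodal density and satisfy $\mathbb E[z]=u$ and $\mathbb E[zz^T]=S$. The worst-case violation probability is

$$B_\alpha=\sup_{\mathbb P\in\mathcal P^\alpha}\mathbb P\big(z^T\Lambda z\ge\bar\phi\big).\tag{1}$$

The moments enter the bound through the matrix

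$$\bar\Sigma=\begin{bmatrix}\bar S&\bar u\\ \bar u^T&1\end{bmatrix},\qquad \bar S=\frac{\alpha+2}{\alpha}\,S,\qquad \bar u=\frac{\alpha+1}{\alpha}\,u.\tag{2}$$

## 3. BOUNDING THE VIOLATION PROBABILITY

The theorem of [4] asserts that $B_\alpha\le V_\alpha$, where

$$V_\alpha=\max_{Y,\ y,\ \lambda,\ \tau\ge0}\ \lambda-\tau\tag{3a}$$

$$\text{s.t.}\quad 0\preceq\begin{bmatrix}Y&y\\ y^T&\lambda\end{bmatrix}\preceq\bar\Sigma,\tag{3b}$$

$$\tau^2\big(\mathrm{Tr}(\Lambda Y)\big)^\alpha\ge\lambda^{\alpha+2}\bar\phi^{\,\alpha}.\tag{3c}$$

If $\bar\Sigma\succeq0$, the maximum exists, because zero is feasible and the feasible points with $\tau\le\lambda$ form a compact set.

Here $y\in\mathbb R^N$ is unrestricted in sign. The printed program [4, (13)] also lists $y\ge0$. The proof in [4] does not verify this restriction, and Section 4.1 shows that it makes the bound false. We therefore read it as a misprint.

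### 3.1 The Case of a Density

For a function $g\ge0$ with $\int(1+\|z\|^2)g(z)\,dz<\infty$, define

$$M(g)=\int\begin{bmatrix}\frac{\alpha+2}{\alpha}zz^T&\frac{\alpha+1}{\alpha}z\\[2pt] \frac{\alpha+1}{\alpha}z^T&1\end{bmatrix}g(z)\,dz.$$

**LEMMA 1.** *If such a function $g$ is α-unimodal, then $M(g)\succeq0$.*

PROOF. Let $v=(a,b)\in\mathbb R^N\times\mathbb R$. For $t>0$, the substitution $x=tz$ gives

$$t^\alpha\int(t\,a^Tz+b)^2g(z)\,dz=\int(a^Tx+b)^2\,t^{\alpha-N}g(x/t)\,dx.\tag{4}$$

The right side is non-decreasing in $t$. The left side is a linear combination of $t^{\alpha+2}$, $t^{\alpha+1}$, and $t^\alpha$, whose derivative at $t=1$ is $\alpha\,v^TM(g)v$. Hence $v^TM(g)v\ge0$. □

**PROPOSITION 1 (main theorem).** *Let $\alpha>0$, $\Lambda\succeq0$, and $\bar\phi>0$. For every $\mathbb P\in\mathcal P^\alpha$, problem (3) has a feasible point with $\lambda-\tau=\mathbb P(z^T\Lambda z\ge\bar\phi)$. In particular, $B_\alpha\le V_\alpha$.*

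PROOF. Let $f$ be the density of $\mathbb P$. Writing $r=r(z)$, flatten $f$ inside the ellipsoid:

$$g(z)=\begin{cases}f(z),&r\ge1,\\ r^{\alpha-N}f(z/r),&0<r<1,\\ 0,&r=0.\end{cases}$$

If $r(x)=1$ and $k$ is the profile of $f$ along $x$, then the profiles of $g$ and $f-g$ along $x$ are

$$\min\{k(t),k(1)\}\qquad\text{and}\qquad\max\{k(t)-k(1),0\}.\tag{5}$$

Both are nonnegative and non-increasing. On rays where $r=0$, the two pieces are $0$ and $f$. Thus $g$ and $f-g$ are both α-unimodal. Set

$$\begin{bmatrix}Y&y\\ y^T&\lambda\end{bmatrix}=M(g),\qquad \tau=\int_{r<1}g.$$

Then $\lambda-\tau=\int_{r\ge1}f=\mathbb P(r\ge1)$. Since $M(g)+M(f-g)=\bar\Sigma$, Lemma 1 gives both inequalities in (3b).

It remains to check (3c). By (5), each profile of $g$ equals its maximum throughout $\{r<1\}$. That is, $t^{N-\alpha}g(tx)\le g(x)$ whenever $r(x)<1$ and $t>0$. Therefore

$$\int_{r<t}g=t^N\int_{r<1}g(tx)\,dx\le\tau t^\alpha\qquad(t>0).\tag{6}$$

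If $\tau=0$, this forces $\lambda=0$, and (3c) holds. Otherwise put $T=(\lambda/\tau)^{1/\alpha}$. By (6),

$$\frac{\alpha}{\alpha+2}\cdot\frac{\mathrm{Tr}(\Lambda Y)}{\bar\phi}=\int r^2g=\int_0^\infty2t\Big(\int_{r\ge t}g\Big)dt\ \ge\ \int_0^T2t(\lambda-\tau t^\alpha)\,dt=\frac{\alpha}{\alpha+2}\,\lambda T^2.$$

So $\mathrm{Tr}(\Lambda Y)\ge\bar\phi\,\lambda(\lambda/\tau)^{2/\alpha}$, which is (3c). □

The proof also explains the variables of the program: $\lambda$ is the mass of the flattened density, and $\tau$ is the part of that mass that causes no violation.

### 3.2 The General Case

Proposition 1 covers every distribution allowed by [4, Definition 1]. One may also wish to admit distributions without a density, such as the radial distributions that serve as tools in [4]. The standard definition is the following.

**Definition 2 ([8]).** *The distribution of $z$ is α-unimodal in the wide sense if $t^\alpha\,\mathbb E[\psi(tz)]$ is non-decreasing in $t>0$ for every bounded Borel function $\psi\ge0$.*

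Let $\mathcal Q^\alpha$ be the set of such distributions with moments $u$ and $S$. The substitution used in (4) shows that $\mathcal P^\alpha\subset\mathcal Q^\alpha$.

The representation theorem is unnecessary for this class too. The next proof is independent of Section 3.1. It chooses the variables as in [4], but replaces the mixing measure by a difference quotient, at the cost of a limit.

**PROPOSITION 2.** *Let $\alpha>0$, $\Lambda\succeq0$, and $\bar\phi>0$. Every $\mathbb P\in\mathcal Q^\alpha$ satisfies $\mathbb P(r\ge1)\le V_\alpha$.*

PROOF. For $t>1$, Definition 2 shows that

$$m_t(A)=\frac{t^\alpha\,\mathbb P(tz\in A)-\mathbb P(z\in A)}{t^\alpha-1}$$

is a probability measure. Its first and second moments are $\frac{t^{\alpha+1}-1}{t^\alpha-1}u$ and $\frac{t^{\alpha+2}-1}{t^\alpha-1}S$, which tend to $\bar u$ and $\bar S$ as $t\downarrow1$.

Let $Y,y,\lambda,\tau$ be the $m_t$-integrals of $xx^T,\ x,\ 1,\ r(x)^{-\alpha}$ over $\{r\ge1\}$. Then (3b) holds with the moments of $m_t$ in place of $\bar u$ and $\bar S$. Hölder's inequality, applied to $1=(r^2)^{\alpha/(\alpha+2)}(r^{-\alpha})^{2/(\alpha+2)}$, gives (3c). With $s_+=\max\{s,0\}$ and $0^{-\alpha}=\infty$, we have

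$$\lambda-\tau=\int(1-r^{-\alpha})_+\,dm_t=\mathbb E\left[\frac{(t^\alpha-r(z)^{-\alpha})_+-(1-r(z)^{-\alpha})_+}{t^\alpha-1}\right]\ge\mathbb P(r\ge1),$$

because the fraction is nonnegative and equals $1$ when $r(z)\ge1$.

These points stay bounded as $t\downarrow1$, by the matrix inequalities and $0\le\tau\le\lambda\le1$. Any limit point is feasible for (3) and has objective value at least $\mathbb P(r\ge1)$. □

### 3.3 Semidefinite Form and Dependence on α

The beamforming algorithm in [4] uses two further facts: problem (3) is a semidefinite program for integer $\alpha\ge2$, and $V_\alpha$ is non-decreasing in α. We prove both for completeness.

Expressing power inequalities by $2\times2$ blocks is standard [2]. Here a chain of blocks can replace the binary tree in [4, Proposition 2].

**PROPOSITION 3.** *Let $\alpha\ge1$ be an integer, $Y\succeq0$, and $\lambda,\tau\ge0$. Then (3c) holds if and only if there are numbers $v_0,\dots,v_{\alpha+2}$ with*

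$$v_0=\frac{\mathrm{Tr}(\Lambda Y)}{\bar\phi},\quad v_2=\lambda,\quad v_{\alpha+2}=\tau,\quad\begin{bmatrix}v_{j-1}&v_j\\ v_j&v_{j+1}\end{bmatrix}\succeq0\quad(1\le j\le\alpha+1).\tag{7}$$

PROOF. If $\lambda=0$, both conditions hold, with $v_1=\dots=v_{\alpha+1}=0$. Let $\lambda>0$. Then (7) forces all $v_j$ to be positive and $\log v_j$ to be convex in $j$. Hence $v_2^{\alpha+2}\le v_0^\alpha v_{\alpha+2}^2$, which is (3c).

Conversely, (3c) gives $\tau>0$. Take $v_j=\lambda(\tau/\lambda)^{(j-2)/\alpha}$ for $j\ge1$. The determinants in (7) vanish for $j\ge2$, and the determinant for $j=1$ is nonnegative by (3c). □

Monotonicity follows from attainment. The construction below combines the two-point distributions of [12], the random signs of [7], and the radial scaling of [11]. By the *moment matrix* of a random vector $x$ we mean $\mathbb E[\xi\xi^T]$, where $\xi=(x,1)$. Every positive semidefinite matrix with last diagonal entry $1$ is the moment matrix of a possibly degenerate Gaussian vector.

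**PROPOSITION 4.** *Let $\alpha>0$ and $\bar\Sigma\succeq0$. Then some $\mathbb P\in\mathcal Q^\alpha$ has $\mathbb P(r\ge1)=V_\alpha$. Moreover, for the same $u,S,\Lambda,\bar\phi$, we have $V_\alpha\le V_\beta$ for all $\beta\ge\alpha$.*

PROOF. Let $x$ have moment matrix $\bar\Sigma$, and let $U$ be independent of $x$ and uniform on $(0,1)$. Then $z=U^{1/\alpha}x$ has moments $u$ and $S$. Its distribution is in $\mathcal Q^\alpha$, since

$$t^\alpha\,\mathbb E[\psi(tz)]=\int_0^{t^\alpha}\mathbb E[\psi(w^{1/\alpha}x)]\,dw.$$

By Proposition 2, it suffices to choose $x$ so that $\mathbb P(r(z)\ge1)\ge V_\alpha$. Any choice works if $V_\alpha=0$. Otherwise take an optimal point of (3), so that $\lambda>\tau>0$, and let $X$ be its block matrix in (3b). If $\lambda=1$, replace $X$ by $\bar\Sigma$, which preserves feasibility and the objective.

Put $v=y/\lambda$, $C=Y/\lambda-vv^T\succeq0$, and $c=\mathrm{Tr}(\Lambda C)$. Factor $C=LL^T$ with $L^T\Lambda L$ diagonal, and let $d=L\epsilon$, where $\epsilon$ has independent uniform entries in $\{-1,1\}$. Then $\mathbb E[dd^T]=C$ and $d^T\Lambda d=c$. Given $d$, let $s$ have mean zero and be supported on the two roots of

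$$cs^2+2(v^T\Lambda d)s-c=0.$$

If $c=0$, then $\Lambda d=0$, and we use the roots $\pm1$. In either case the roots have product $-1$, so $\mathbb E[s^2\mid d]=1$.

Thus $x'=v+sd$ has moment matrix $X/\lambda$, and $x'^T\Lambda x'=v^T\Lambda v+c=\mathrm{Tr}(\Lambda Y)/\lambda$. By (3c), $r(x')^\alpha\ge\lambda/\tau$. Let $x$ equal $x'$ with probability $\lambda$, and otherwise be Gaussian with moment matrix $(\bar\Sigma-X)/(1-\lambda)$. Then $x$ has moment matrix $\bar\Sigma$, and

$$\mathbb P(r(z)\ge1)\ge\lambda\,\mathbb P(U\ge\tau/\lambda)=\lambda-\tau=V_\alpha.$$

Finally, Definition 2 gives $\mathcal Q^\alpha\subset\mathcal Q^\beta$. Applying Proposition 2 with parameter β to this distribution yields $V_\alpha\le V_\beta$. □

## 4. COMPARISONS AND AN EXAMPLE

### 4.1 Comparing with the Original Proof [4]

The proof in [4] has four stages. It imports the mixture representation, transfers the moments and the objective to the mixing measure, computes the violation probability of each radial distribution, and applies Jensen's inequality to a restriction of the mixing measure. Section 3.1 needs none of these stages. It works with the given density and uses only a change of scale, the derivative of a power, and the tail-integral formula. Our comparison is with the conference paper. Of the journal version [5], which also treats uncertainty in the first hop, we have seen only the abstract.

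For an example, take $N=1$, $\alpha=2$, $\Lambda=1$, and $\bar\phi=1/4$. Let $f(z)=6|z|(1-|z|)$ on $[-1,0]$ and $f=0$ elsewhere. This density is continuous and 2-unimodal, with $\bar u=-3/4$ and $\bar S=3/5$. Its violation probability is $1/2$. Flattening replaces $f$ by $3|z|$ on $(-1/2,0)$ and gives

$$Y=\tfrac{93}{160},\qquad y=-\tfrac{45}{64},\qquad\lambda=\tfrac78,\qquad\tau=\tfrac38.$$

The same example rules out the restriction $y\ge0$. Under that restriction, (3b) would imply

$$\tfrac9{16}\le(\bar u-y)^2\le(\bar S-Y)(1-\lambda)\le\tfrac35(1-\lambda).$$

The value of the program would then be at most $1/16$, below the true probability $1/2$. For channels with nonnegative entries the restriction is harmless, since the points constructed in Propositions 1 and 2 then satisfy it.

### 4.2 Comparing with Scalar Gauss Bounds [1, 3]

Scalar Gauss bounds depend on the moments only through $\mathrm{Tr}(\Lambda S)$, and they do not imply Proposition 1. To see the gap, keep the example above but set $\bar\phi=1$. The scalar bound, as recalled in [1], is

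$$\Big(\frac{2}{\alpha+2}\Big)^{2/\alpha}\frac{\mathrm{Tr}(\Lambda S)}{\bar\phi}=\frac3{20}.$$

For a feasible point of (3) with $\lambda>0$, put $\rho=\sqrt{Y/\lambda}$. Testing (3b) on the vector $(1,3/4)$ and using $|y|\le\lambda\rho$ gives $\lambda(\rho-3/4)^2\le3/80$. Then (3c) yields

$$\lambda-\tau\le\lambda(1-\rho^{-2})\le2\lambda(\rho-1)\le2\lambda\big(\rho-\tfrac34\big)^2\le\tfrac3{40}.$$

So $V_2$ is at most half of the scalar bound in this example.

## 5. CONCLUSIONS

The interference bound of [4] follows from cutting an α-unimodal density at the threshold. The two pieces supply the two matrix inequalities, and the flatness of the lower piece supplies the power inequality. For distributions without a density, a difference quotient takes the place of the mixture representation. Over that wider class the bound is attained whenever the moments are feasible.
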